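\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Do}{{\cal D}_o}
\newcommand{\calo}{{\cal O}}
\newcommand{\cs}{{\cal S}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\begin{center}
{\large\bf WHICH LYAPUNOV FUNCTIONS SOLVE ZUBOV'S EQUATION\\ FOR PERTURBED SYSTEMS?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract.} For a perturbed asymptotically stable system, we characterize the functions that Zubov's method produces as the cost ranges over all continuous nonnegative functions that are null at the origin. This answers a question of Gr\"une, Wirth, and Malisoff. If the system has $m+1$ modes, or is affine in $m$ parameters ranging over a polytope or a ball, then the local part of the criterion involves only $m+1$ scales, and this number is sharp. If a parameter enters quadratically, the class need not be Borel. The class may also contain no $C^1$ function at all. For $C^2$ systems with full rank ellipsoidal perturbations, whose robust domain of attraction is bounded and has a repelling boundary, we prove that it contains one if and only if the boundary is $C^1$, and if and only if a single Lipschitz feedback perturbation has the same domain of attraction.}

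\section{Introduction}

Zubov's method \cite{Z64} recovers the domain of attraction of an equilibrium from a first order partial differential equation whose solution is also a Lyapunov function. Camilli, Gr\"une, and Wirth \cite{CGW01} carried the method over to systems $\dot x=f(x,a)$ driven by measurable perturbations with values in a compact set $A$. They showed that the robust domain of attraction is $\Do=\{v<1\}$, where $v$ is the unique bounded viscosity solution, null at the origin, of the {\em generalized Zubov equation}
\begin{equation}\label{gz}
\inf_{a\in A}\{-f(x,a)\cdot Dv(x)-[1-v(x)]\,g(x,a)\}=0,\qquad x\in\R^N .
\end{equation}
On $\Do$, the function $V=-\log(1-v)$ is a maximal cost function, and it solves
\begin{equation}\label{aux}
\inf_{a\in A}\{-f(x,a)\cdot DV(x)-g(x,a)\}=0 .
\end{equation}

The cost $g$ is at the user's disposal. In \cite{CGW01} it is positive away from the origin. Malisoff \cite{M05} allowed it to vanish, subject to a quasi-stability condition, and showed that more Lyapunov functions are then obtained. Following Gr\"une and Wirth \cite{GW00}, he asked for the exact range of the method (cf.\ \cite{M05}, \S4.3 and \S6): {\em which robust Lyapunov functions are of maximal cost type and are unique solutions of (\ref{gz}), for some $g$?} We call the functions with these two properties {\em Zubov functions}, and we determine them in this note.

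If $V$ is $C^1$, one is tempted to take $g=-f\cdot DV$. This is the idea behind inverse optimality for smooth Lyapunov functions (cf.\ \cite{K64,FK96}). It breaks down where $V$ is not differentiable. It also breaks down at the boundary of $\Do$, across which $g$ has to be continuous.

\begin{example}\label{ex1}
The model problem of \cite{CGW01,M05} is
\[
f(x,a)=(-x_1+ax_1^2,\,-x_2+ax_2^2),\qquad A=[-1,1],
\]
modified outside $[-2,2]^2$ so as to be bounded. Here $\Do=(-1,1)^2$, and the polynomial $1-(1-x_1^2)(1-x_2^2)$ is a robust Lyapunov function on $\Do$ that equals $1$ on the boundary. It is not a Zubov function. In fact {\em no} Zubov function of this system is $C^1$ on $\Do$ (cf.\ \S\ref{illu}). Thus the Lyapunov functions of Zubov's method and those of the smooth converse theorems can form disjoint classes.
\end{example}

Our results are as follows.
\begin{itemize}
\item[1.] Theorem \ref{thm2} characterizes the Zubov functions of every system in the class considered in \cite{M05}, with no differentiability or Lipschitz assumption on the function. There are two conditions. One compares superdifferentials with nearby subdifferentials, and the other concerns trajectories in $\partial\Do$. For systems with $m+1$ modes, or affine in $m$ parameters ranging over a polytope or a ball, the comparison has to be made at only $m+1$ scales at a time, and it is decidable for semialgebraic data. The number $m+1$ cannot be lowered. For general systems no Borel criterion exists (Theorem \ref{thm3}).
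\item[2.] For locally Lipschitz functions and convex velocity sets of dimension at most $m$, Theorem \ref{thm1} gives a geometric test for solving (\ref{aux}) with some continuous $g$. Each limiting gradient determines a set of inputs. These sets are refined $m$ times, and the test is that none becomes empty. The same test decides which Lipschitz control Lyapunov functions solve a Bellman equation.
\item[3.] Theorem \ref{thm4} concerns {\em classical} solutions. In \cite{CGW01}, the cost is adapted to make the solution smooth on a given compact part of $\Do$. For $C^2$ systems with full rank ellipsoidal perturbations and bounded $\Do$, we show that a Zubov function which is $C^1$ on all of $\Do$ forces $\partial\Do$ to be $C^{1,1}$. It also forces $\Do$ to be the domain of attraction of one Lipschitz feedback. If the boundary is repelling, either property gives a Zubov function in $C^1(\R^N)$.
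\end{itemize}

The closest work on nonsmooth inverse problems asks different questions. Bacciotti and Ceragioli \cite{BC03} relate stabilization to optimal regulation when the value function is locally Lipschitz. Ouerdane et al.\ \cite{OISO26} build problems with prescribed kinked value functions and certify them by viscosity inequalities. Averboukh \cite{Av08} describes the values of differential games when the dynamics may be chosen as well. Here the dynamics is given, and we decide whether any continuous cost works.

In \S\ref{defs} we collect definitions and lemmas. Lipschitz functions are treated in \S\ref{lip}, and Zubov functions in \S\ref{zub}. Examples follow in \S\ref{illu} and open questions in \S\ref{concl}. Theorem \ref{thm3} is proved in the appendix.

\section{Definitions and Lemmas}\label{defs}

We write $B_R(y)$ for the closed ball of radius $R$ about $y$, and $B_R=B_R(0)$. Our standing assumptions are the following.
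\begin{itemize}
\item[$(A_1)$] $A$ is a nonempty compact metric space, with metric $d_A$.
\item[$(A_2)$] $f:\R^N\times A\to\R^N$ is bounded, continuous, and locally Lipschitz in $x$ uniformly in $a$.
\item[$(A_3)$] $f(0,a)\equiv0$, and there are $r>0$ and $\beta\in{\cal KL}$ such that every trajectory starting at a point $x\in B_r$ satisfies $\|\phi(t)\|\le\beta(\|x\|,t)$ for all $t\ge0$.
\end{itemize}
Let ${\cal A}$ be the set of measurable inputs and ${\cal A}^r$ the set of relaxed inputs, with the weak-$\star$ topology on compact intervals. The trajectory from $x$ for the input $\alpha$ is $\phi(\cdot,x,\alpha)$. For lower semicontinuous $g:\R^N\times A\to[0,\infty]$, set
\[
J[g](x,t,\alpha)=\int_0^t\!\!\int_A g(\phi(s,x,\alpha),a)\,{\rm d}\alpha(s)(a)\,{\rm d}s,\qquad G=e^{-J[g]} .
\]
The space ${\cal A}^r$ is compact, and the piecewise constant inputs are dense in it. For finite $t$ and continuous $g$, both $\phi$ and $J[g]$ are continuous in $(x,\alpha)$ (cf.\ \cite{BCD97}).

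The {\bf robust domain of attraction} $\Do$ consists of those $x$ from which $B_r$ is reached within a time that is bounded over $\alpha\in{\cal A}$. By density and $(A_3)$, the relaxed system has the same $\Do$. Put $Z=\R^N\setminus\Do$. Applying the results of \cite{CGW01} (cf.\ \cite{M05}, \S2) to the relaxed system gives the next lemma.

\begin{lemma}\label{dom}
The set $\Do$ is open. Both $\Do$ and $\cl(\Do)$ are forward invariant for relaxed trajectories. Those that start at a given point of $\Do$ tend to $0$, uniformly in the input. Each point of $Z$ starts a relaxed trajectory that remains in $Z$.
\end{lemma}

A {\bf cost} is a continuous $g:\R^N\times A\to[0,\infty)$ with $g(0,a)\equiv0$. We set
\[
V_L[g](x)=\sup_\alpha J[g](x,\infty,\alpha),\qquad \check V_L[g]=1-e^{-V_L[g]} .
\]
Since $g\ge0$, the supremum is the same over ${\cal A}$ and over ${\cal A}^r$.

Let $D^-$ and $D^+$ denote the Fr\'echet subdifferential and superdifferential, and let $w_\star\le w^\star$ be the semicontinuous envelopes of a locally bounded $w$. We call $w$ a {\bf solution} of $F(x,w,Dw)=0$ if $F(x,w_\star(x),q)\ge0$ for all $q\in D^-w_\star(x)$ and $F(x,w^\star(x),p)\le0$ for all $p\in D^+w^\star(x)$. As in \cite{M05}, the side condition $(SC_w)$ says that $w(0)=0$ and $w$ is continuous at $0$. A {\bf robust Lyapunov function} is a positive definite function that strictly decreases along all nonzero trajectories in $\Do$.

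We use the following standard optimality principles.

\begin{lemma}\label{opt}
Let $g$ be a cost, and let $\calo$ be $\Do$ or $\R^N$.
\begin{itemize}
\item[(a)] If $w$ is a bounded solution of (\ref{gz}) on $\calo$ and $x\in\calo$, then
\begin{align*}
1-w_\star(x)&\le G(x,t,\alpha)\,[1-w_\star(\phi(t,x,\alpha))]\quad\forall t\ge0,\ \text{for all }\alpha\in{\cal A}^r,\\
1-w^\star(x)&\ge G(x,t,\alpha)\,[1-w^\star(\phi(t,x,\alpha))]\quad\forall t\ge0,\ \text{for some }\alpha\in{\cal A}^r.
\end{align*}
\item[(b)] A bounded $w$ with $1-w(x)=\inf_{\alpha\in{\cal A}^r}G(x,t,\alpha)[1-w(\phi(t,x,\alpha))]$ for all $x$ and $t$ solves (\ref{gz}). In particular, $\check V_L[g]$ is a solution.
\end{itemize}
\end{lemma}

Part (b) is the usual dynamic programming argument (\cite{BCD97}, Chapter V). Part (a) is the weak monotonicity theorem (\cite{CLSW98}, \S4.6), applied to the lower semicontinuous functions $e^{-y}[w_\star(x)-1]$ and $e^{-y}[1-w^\star(x)]$ and the system $\dot x=f$, $\dot y=g$. For the first function one takes constant inputs, for which solutions are unique, and then concatenates and passes to limits. For the second one takes the convexified system.

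\begin{definition}
A function $v:\R^N\to\R$ is a {\bf Zubov function}, with cost $g$, if $v=\check V_L[g]$ and $v$ is the one and only bounded solution $w$ of (\ref{gz}) on $\R^N$ that satisfies $(SC_w)$. We call $v$ a {\bf candidate} if it is continuous and nonincreasing along trajectories, $v(0)=0$, $0\le v<1$ on $\Do$, and $v=1$ on $Z$. For a candidate, $V$ always denotes $-\log(1-v)$ on $\Do$.
\end{definition}

\begin{lemma}\label{red}
Let $g$ be a cost. Then $v$ is a Zubov function with cost $g$ if and only if (i) $v$ is a candidate, (ii) $V$ solves (\ref{aux}) on $\Do$, and (iii) every relaxed trajectory that remains in $Z$ has infinite total cost.
\end{lemma}

\begin{proof}
We begin with the comparison argument of \cite{M05}, \S4.3. Assume (iii), and let $w$ be a bounded solution of (\ref{gz}) on $\calo=\Do$ or $\R^N$ with $(SC_w)$. Along each relaxed trajectory, either $G\to0$ or $\phi\to0$. Letting $t\to\infty$ in Lemma \ref{opt}(a) therefore gives
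\begin{equation}\label{comp}
w^\star\le\check V_L[g]\le w_\star\quad\text{on }\calo .
\end{equation}
Since $D^\pm v=(1-v)D^\pm V$, condition (ii) says that $v$ solves (\ref{gz}) on $\Do$. Thus (i)--(iii) give $v=\check V_L[g]$ on $\Do$, and both functions equal $1$ on $Z$. By Lemma \ref{opt}(b) and (\ref{comp}), $v$ is a Zubov function.

Conversely, let $v$ be a Zubov function. Put $\sigma(x,\alpha)=-1$ if the trajectory remains in $Z$, and $\sigma(x,\alpha)=1$ otherwise. This sign depends only on the tail of the trajectory. Hence Lemma \ref{opt}(b) applies to
\[
w(x)=\sup_{\alpha\in{\cal A}^r}\{1-\sigma(x,\alpha)\,G(x,\infty,\alpha)\}.
\]
As $w=v$ on $\Do$, uniqueness gives $w=v\le1$ everywhere, which is (iii). Now $v$ is continuous by (\ref{comp}), equal to $1$ on $Z$ by Lemma \ref{dom}, and nonincreasing along trajectories because $g\ge0$. Finally, $V_L[g]$ is bounded near $0$, so it is finite on $\Do$ by Lemma \ref{dom}. This proves (i) and (ii).
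\end{proof}

The last lemma reduces infinitely many scales to finitely many. Let $X$ be a set, and let $\Delta_k:X\times A\to\R$ be given for $k\ge0$, nonincreasing in $k$. A finite or infinite list of pairs $(\eps_i,k_i)$ is {\bf feasible} if for each $z\in X$ there is one $a\in A$ with $\Delta_{k_i}(z,a)\le\eps_i$ for all $i$. Consider the conditions
\begin{itemize}
\item[$(R_m)$] $\forall\eps_0>0\ \exists k_0\ \forall\eps_1>0\ \exists k_1\ \cdots\ \forall\eps_m>0\ \exists k_m$: $(\eps_i,k_i)_{0\le i\le m}$ is feasible.
\item[$(R_\infty)$] There are $k_1\le k_2\le\cdots$ for which $(1/i,k_i)_{i\ge1}$ is feasible.
\end{itemize}
Clearly $(R_\infty)$ implies $(R_m)$. A family of sets has {\bf Helly number at most $m+1$} if a subfamily has a common point whenever every $m+1$ or fewer of its members do. This holds for compact convex sets in an affine space of dimension $m$, by Helly's theorem. It also holds for subsets of a set with $m+1$ elements.

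\begin{lemma}\label{helly}
Suppose that for each $z$, the family of sets $\{a:\Delta_k(z,a)\le\eps\}$ has Helly number at most $m+1$. Then $(R_m)$ implies $(R_\infty)$.
\end{lemma}

\begin{proof}
Write the choices in $(R_m)$ as functions $K_j(\eps_0,\dots,\eps_j)$. Let $k_i$ be the largest of the finitely many numbers $K_j(1/i_0,\dots,1/i_j)$ with $j\le m$ and $1\le i_0<\dots<i_j\le i$. By monotonicity, the list $(1/i_j,k_{i_j})_{0\le j\le m}$ is feasible whenever $i_0<\dots<i_m$. So for fixed $z$, any $m+1$ of the sets $\{a:\Delta_{k_i}(z,a)\le1/i\}$ meet. Hence they all meet.
\end{proof}

\section{Results on the Inverse Problem for Lipschitz Functions}\label{lip}

Let $w$ be locally Lipschitz on an open set $\calo\subseteq\R^N$. Let $\Gamma$ be the closure in $\calo\times\R^N$ of $\{(x,p):p\in D^+w(x)\}$, with fibers $\Gamma(x)$. For $z=(x,p)\in\Gamma$, set
\[
S(z)=\{a\in A:\ f(x,a)\cdot p\ge f(x,a)\cdot q\ \ \forall q\in\Gamma(x)\}.
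\]
A {\bf closed selection} assigns to each $z\in\Gamma$ a nonempty set $\Lambda(z)\subseteq S(z)$, in such a way that the graph of $\Lambda$ is closed in $\Gamma\times A$.

Give the compact subsets of $A$ the Hausdorff topology, with $\emptyset$ isolated. This is a compact space. Starting from $\cs_{-1}(z)=\{A\}$, define the {\bf refinements}
\[
\cs_n(z)=\bigl\{S(z)\cap C:\ C=\lim_l C_l,\ \ C_l\in\cs_{n-1}(z_l),\ \ z_l\to z\text{ in }\Gamma\bigr\}.
\]
Thus $\cs_0(z)=\{S(z)\}$. The procedure is modeled on the Glaeser refinements used in Whitney's extension problem (cf.\ \cite{G58,F06}).

\begin{theorem}\label{thm1}
Assume $(A_1)$--$(A_2)$, and let $w$ be locally Lipschitz on $\calo$. The following are equivalent:
\begin{itemize}
\item[(1)] $w$ solves (\ref{aux}) on $\calo$ for some continuous $g:\calo\times A\to\R$.
\item[(2)] There is a closed selection.
\end{itemize}
If each set $f(x,A)$ is convex of dimension at most $m$, or has at most $m+1$ points, then they are also equivalent to
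\begin{itemize}
\item[(3)] $\emptyset\notin\cs_m(z)$ for all $z\in\Gamma$.
\end{itemize}
When $w$ is nonincreasing along trajectories, $g$ can be taken nonnegative.
\end{theorem}

\begin{proof}
The Clarke gradient of $w$ at $x$ is the convex hull of $\Gamma(x)$. It is also the convex hull of the limits of subgradients at nearby points (cf.\ \cite{CLSW98}). The supersolution inequality is closed and convex in $q$, and the subsolution inequality is closed. Hence $w$ solves (\ref{aux}) for a continuous $g$ exactly when
\begin{equation}\label{onG}
\min_{a\in A}\{-f(x,a)\cdot p-g(x,a)\}=0\qquad\forall(x,p)\in\Gamma .
\end{equation}

$(1)\Rightarrow(2)$. Take $\Lambda(x,p)=\{a:-f(x,a)\cdot p=g(x,a)\}$.

$(2)\Rightarrow(1)$. The function $\overline g(x,a)=\min_{q\in\Gamma(x)}[-f(x,a)\cdot q]$ is locally bounded and lower semicontinuous. Choose a continuous $g_1\le\overline g$. If $w$ is nonincreasing along trajectories, then $f\cdot q\le0$ for all subgradients $q$, so $\overline g\ge0$ and we take $g_1=0$. Let $\underline g(x,a)$ be the largest of $g_1(x,a)$ and the numbers $-f(x,a)\cdot p$ with $a\in\Lambda(x,p)$. Then $\underline g$ is upper semicontinuous, and $\underline g\le\overline g$ since $\Lambda\subseteq S$. Hahn's insertion theorem gives a continuous $g$ between them, and (\ref{onG}) holds.

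$(2)\Rightarrow(3)$. We show by induction that each member of $\cs_n(z)$ meets $\Lambda(z)$. This is clear for $n=-1$. If $a_l\in C_l\cap\Lambda(z_l)$, with $C_l\to C$ and $z_l\to z$, then any limit point of the $a_l$ lies in $C\cap\Lambda(z)\subseteq C\cap S(z)$.

$(3)\Rightarrow(2)$. Let $K\subset\calo$ be compact, and let $X$ be the compact part of $\Gamma$ over $K$. It suffices to find a closed selection on $X$, since we can then take unions over a locally finite cover of $\calo$ by compact sets. For $z=(x,p)\in X$, put
\[
\Delta_k(z,a)=\max_{(y,q)\in X}\{f(x,a)\cdot(q-p)-k\|x-y\|\}.
\]
These functions are continuous. As $k\to\infty$ they decrease to the nonnegative function $\max_{q\in\Gamma(x)}f(x,a)\cdot(q-p)$, which vanishes exactly when $a\in S(z)$.

Call a finite list $(\eps_i,k_i)$ {\em $n$-safe} if, for all $z\in X$ and $C\in\cs_n(z)$, some $a\in C$ satisfies $\Delta_{k_i}(z,a)<\eps_i$ for all $i$. By (3), the empty list is $m$-safe. We claim that if a list is $n$-safe with $n\ge0$, and $\eps>0$, then appending $(\eps,k)$ gives an $(n-1)$-safe list for some $k$.

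Otherwise, for each integer $k$ there are $z_k\in X$ and $C_k\in\cs_{n-1}(z_k)$ at which safety fails. Along a subsequence, $z_k\to z$ and $C_k\to C$. Since $S(z)\cap C\in\cs_n(z)$, this set contains a point $a$ with $\Delta_{k_i}(z,a)<\eps_i$ for all $i$. Since $a\in S(z)$, we also have $\Delta_l(z,a)<\eps$ for some $l$. Choose $a_k\in C_k$ tending to $a$. For large $k$, all these strict inequalities hold at $(z_k,a_k)$, and $\Delta_k\le\Delta_l$. This contradicts the choice of $z_k$ and $C_k$.

A $(-1)$-safe list is feasible, so $m+1$ applications of the claim give $(R_m)$. The sublevel sets of $\Delta_k(z,\cdot)$ are preimages under $f(x,\cdot)$ of closed convex sets. By the hypothesis on $f(x,A)$, Lemma \ref{helly} applies and gives $(R_\infty)$. Then $\Lambda(z)=\{a:\Delta_{k_i}(z,a)\le1/i\ \forall i\}$ is a closed selection on $X$.
\end{proof}

\begin{remark}
For $m=1$, condition (3) says that the sets $S(z)$ are nonempty, and that the least distance between $S(z')$ and $S(z)$ tends to $0$ as $z'\to z$.

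For a maximum $w$ of finitely many $C^1$ functions $w_i$, there is a simple sufficient condition. Suppose that at each $x$ and for each active $i$, some $a$ satisfies $f(x,a)\cdot[Dw_i(x)-Dw_j(x)]>0$ for all other active $j$. Then each $z\in\Gamma$ has a neighborhood on which the sets $S$ share a point. A locally finite closed cover now yields a closed selection.
\end{remark}

\begin{remark}
Theorem \ref{thm1} does not use $(A_3)$, so it applies to control Lyapunov functions. A locally Lipschitz $u$ solves the Bellman equation $\sup_a\{-f\cdot Du-\ell\}=0$ exactly when $w=-u$ solves (\ref{aux}) with $g=-\ell$. One usually also wants $\ell(x,a)\ge\ell_0(x)$ for a given continuous $\ell_0$. To impose this, intersect $S(x,p)$ with $\{a:f(x,a)\cdot p\ge\ell_0(x)\}$. The three equivalences persist, with the same proof, once $\overline g$ is replaced by $\min\{\overline g,-\ell_0\}$ and $\Delta_k$ by $\max\{\Delta_k,\ell_0-f\cdot p\}$.
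\end{remark}

\section{Properties of Zubov Functions}\label{zub}

\subsection{The Characterization}

Let $v$ be a candidate. Now $V$ need not be Lipschitz, and it blows up at $\partial\Do$. Since $V$ is nonincreasing along trajectories, $-f(y,b)\cdot q\ge0$ whenever $q\in D^-V(y)$. For $k\ge0$ and $(x,a)\in\R^N\times A$, define
\[
\gamma_k(x,a)=\inf\bigl\{-f(y,b)\cdot q+k\|x-y\|+k\,d_A(a,b)\bigr\},
\]
where the infimum is over $y\in\Do$, $q\in D^-V(y)$, and $b\in A$. Set $\gamma_\infty=\sup_k\gamma_k$. This is the slowest decay rate of $V$ near $(x,a)$, and it equals $+\infty$ off $\cl(\Do)$.

Call a continuous $g\ge0$ {\bf subordinate} if $g(y,b)\le-f(y,b)\cdot q$ for all such $y,q,b$. This is the supersolution inequality for (\ref{aux}). Since $0\in D^-V(0)$, every subordinate function is a cost. Each $\gamma_k$ is finite, Lipschitz, and subordinate. By continuity, every subordinate $g$ satisfies $g\le\gamma_\infty$.

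For $R>0$, we read $(R_m)$ and $(R_\infty)$ ``on $B_R$'' with
\begin{equation}\label{data}
\begin{array}{l}
X=\{(x,p):\ x\in\Do\cap B_R,\ p\in D^+V(x)\},\\[1mm]
\Delta_k((x,p),a)=-f(x,a)\cdot p-\gamma_k(x,a).
\end{array}
\end{equation}
We sometimes assume
\begin{itemize}
\item[$(H_m)$] Either $A$ has at most $m+1$ points, or $A$ is a convex polytope or a closed ball in $\R^m$ and $f$ is affine in $a$.
\end{itemize}

\begin{theorem}\label{thm2}
Assume $(A_1)$--$(A_3)$. A function $v$ is a Zubov function if and only if it is a candidate and the following hold:
\begin{itemize}
\item[(I)] $(R_\infty)$ holds on $B_R$ for each $R>0$.
\item[(II)] $J[\gamma_\infty](x,\infty,\alpha)=\infty$ for each relaxed trajectory that remains in $\partial\Do$.
\end{itemize}
Under $(H_m)$, condition $(R_\infty)$ can be replaced by $(R_m)$.
\end{theorem}

\begin{proof}
Let $v$ be a Zubov function with cost $g$. By Lemma \ref{red}, $v$ is a candidate and $g$ is subordinate. Since $g\le\gamma_\infty$, the same lemma gives (II). The open sets $\{g<\gamma_k+1/i\}$ increase with $k$ and cover $B_R\times A$, so one of them, with index $k_i$, covers it. We may take the $k_i$ nondecreasing. For $(x,p)\in X$, the subsolution inequality provides an $a$ with $-f(x,a)\cdot p\le g(x,a)$. This $a$ verifies $(R_\infty)$, and $(R_m)$ follows. We prove the converse in three steps.

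{\em Step 1: for each integer $n\ge1$ there is a subordinate $g_n$ for which $V$ satisfies the subsolution inequality on $\Do\cap B_n$.} Take the $k_i$ from (I) on $B_n$, and set
\[
g_n=\inf_{i\ge1}\,(\gamma_{k_i}+1/i).
\]
As the $\gamma_{k_i}$ increase, the minimum of the first $l$ terms lies between $g_n$ and $g_n+1/l$. So $g_n$ is continuous. It is subordinate because each $\gamma_{k_i}$ is and $1/i\to0$. Feasibility is the subsolution inequality.

Suppose instead that $(H_m)$ and $(R_m)$ hold. If $A$ is finite, Lemma \ref{helly} gives (I), and we set $\hat\gamma_k=\gamma_k$ for later use. Otherwise let $\hat\gamma_k(x,\cdot)$ be the least concave majorant of $\gamma_k(x,\cdot)$ on $A$. It is nondecreasing in $k$ and $k$-Lipschitz in $x$. It is upper semicontinuous in $a$ by Carath\'eodory's theorem. It is also lower semicontinuous in $a$. For a polytope this is \cite{R70}, Theorem 10.2. For a ball it holds in the interior by concavity, and on the sphere because $\hat\gamma_k\ge\gamma_k$ with equality at extreme points. So $\hat\gamma_k$ is continuous. It is subordinate because $-f(y,\cdot)\cdot q$ is affine.

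Replacing $\gamma_k$ by $\hat\gamma_k$ in (\ref{data}) preserves $(R_m)$ and makes $\Delta_k$ convex in $a$. Lemma \ref{helly} then lets us define $g_n$ as above, using $\hat\gamma_k$.

{\em Step 2: the cost on $Z$.} A relaxed trajectory in $Z$ either remains in $\partial\Do$ or spends a time interval outside $\cl(\Do)$. In both cases its total $\gamma_\infty$-cost is infinite. Let ${\cal T}_n$ be the compact set of pairs $(x,\alpha)\in B_n\times{\cal A}^r$ whose trajectories remain in $Z\cap\{\|y\|\ge n-1\}$. On ${\cal T}_n$, the continuous functions $J[\gamma_l](x,l,\alpha)$ increase to $+\infty$ with $l$. Hence there is an $l_n$ such that $J[\gamma_{l_n}](x,\infty,\alpha)>1$ on ${\cal T}_n$.

{\em Step 3: gluing.} Let $\kappa_n(x)=\min\{1,(\|x\|-n+2)^+\}$ and
\[
g=\max_{n\ge1}\ \kappa_n\max\{g_n,\gamma_{l_n}\}.
\]
Locally only finitely many terms are nonzero, so $g$ is continuous and subordinate. Where $\|x\|\ge n-1$, we have $g\ge g_n$ and $g\ge\gamma_{l_n}$. By Step 1, $V$ solves (\ref{aux}) on $\Do$.

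Let $\phi$ be a relaxed trajectory in $Z$, and let $t_0\ge0$. Choose $n$ with $n-1\le\inf_{t\ge t_0}\|\phi(t)\|<n$. Some tail of $\phi$ that starts at or after $t_0$ belongs to ${\cal T}_n$, so the $g$-cost incurred after $t_0$ exceeds $1$. As $t_0$ is arbitrary, the total cost is infinite. Lemma \ref{red} completes the proof.
\end{proof}

When $Z$ is empty, Lemma \ref{red} and Theorem \ref{thm1} give a geometric form of the answer. The nonnegative $g$ from Theorem \ref{thm1} is then subordinate, hence a cost.

\begin{corollary}\label{global}
Assume $(A_1)$--$(A_3)$ and $\Do=\R^N$, and let $V$ be a locally Lipschitz robust Lyapunov function. Then $1-e^{-V}$ is a Zubov function if and only if $V$ admits a closed selection. If each $f(x,A)$ is convex of dimension at most $m$, or has at most $m+1$ points, this holds if and only if $\emptyset\notin\cs_m(z)$ for all $z$.
\end{corollary}

Condition $(R_\infty)$ quantifies over sequences. The next theorem shows that for general systems it cannot be replaced by any Borel condition on $v$.

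\begin{theorem}\label{thm3}
There is a $C^\infty$ system on $\R^3$ that satisfies $(A_1)$--$(A_3)$, is quadratic in $a\in A=[0,1]$, and has $\Do=\R^3$, whose Zubov functions do not form a Borel subset of $C(\R^3)$ in the topology of locally uniform convergence.
\end{theorem}

\subsection{Lipschitz and Semialgebraic Costs}

The costs in \cite{CGW01}, and in much of \cite{M05}, are locally Lipschitz in $x$ uniformly in $a$. For such costs, (I) becomes a test on $m+2$ points.

\begin{proposition}
Assume $(A_1)$--$(A_3)$ and $(H_m)$, with $A$ finite or a polytope. A candidate $v$ is a Zubov function with a cost that is locally Lipschitz in $x$, uniformly in $a$, if and only if (II) holds and each $R>0$ admits an $L$ such that
\[
\min_{a\in A}\ \max_{0\le i\le m}\bigl\{f(y_i,a)\cdot q_i-f(x,a)\cdot p-L\|x-y_i\|\bigr\}\le0
\]
for all $x,y_0,\dots,y_m\in\Do\cap B_R$, $p\in D^+V(x)$, and $q_i\in D^-V(y_i)$.
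\end{proposition}

\begin{proof}
For necessity, choose $a$ with $-f(x,a)\cdot p\le g(x,a)$, and use
\[
g(x,a)\le g(y_i,a)+L\|x-y_i\|\le-f(y_i,a)\cdot q_i+L\|x-y_i\|.
\]
For sufficiency, take $R=n+1$ and $L\ge0$, and set
\[
h(x,a)=\inf\{-f(y,a)\cdot q+L\|x-y\|:\ y\in\Do\cap B_R,\ q\in D^-V(y)\}.
\]
This function is finite, nonnegative, and $L$-Lipschitz in $x$. On a polytope it is concave and upper semicontinuous in $a$, hence continuous. By the Helly property, each $x\in\Do\cap B_R$ and $p\in D^+V(x)$ admit an $a$ with $-f(x,a)\cdot p\le h(x,a)$. Multiply $h$ by a Lipschitz cutoff that equals $1$ on $B_n$ and $0$ off $B_{n+1}$. The product serves as $g_n$ in the proof of Theorem \ref{thm2}, and the resulting $g$ is locally Lipschitz in $x$.
\end{proof}

Piecewise polynomial Lyapunov functions are covered by the following effective result. A finite $A$ is regarded here as a set of integers.

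\begin{proposition}
Assume $(A_1)$--$(A_3)$ and $(H_m)$. Let $v$ be a candidate, and let $A$, $f$, and one of $v,V$ be semialgebraic, with algebraic coefficients. Then it is decidable whether $(R_m)$ holds on all balls. If it does, then on each bounded open subset of $\Do$, $V$ solves (\ref{aux}) for a semialgebraic cost that is locally H\"older continuous in $x$.
\end{proposition}

\begin{proof}
The graphs of $D^\pm V$ are semialgebraic, and so are $\gamma_k$ and $\hat\gamma_k$ as functions of $(k,x,a)$. So the condition is a first order sentence, and Tarski's theorem decides it.

Fix $R$, and use $\hat\gamma_k$ in (\ref{data}). Call a list of length $j\le m+1$ {\em good} if it can be completed as required by the remaining quantifiers of $(R_m)$. Goodness is a semialgebraic property, and it is preserved when any entry is increased. We claim that for each $j$ there is a function $\theta(\eps)=C\eps^{-K}$, with $K\in\N$, such that $(\eps_i,\theta(\eps_i))_{i<j}$ is good whenever $1\ge\eps_0\ge\dots\ge\eps_{j-1}>0$.

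The case $j=0$ is $(R_m)$. Assume the claim for some $j\le m$, and fix $\eps\in(0,1]$. Consider the lists $(\eps_i,\theta(\eps_i/2))_{i<j}$ with $1\ge\eps_0\ge\dots\ge\eps_{j-1}\ge\eps$. Rounding each $\eps_i$ down to a power of $2$ shows that each of them dominates one of finitely many good lists. So for some $k$, appending $(\eps,k)$ to any of them gives a good list. The infimum of these $k$ is a finite, nonincreasing, semialgebraic function of $\eps$. It is therefore bounded by a multiple of a power of $1/\eps$. This proves the claim for $j+1$.

Take $\theta$ for $j=m+1$, and set $g=\inf_{0<\eps\le1}(\hat\gamma_{\theta(\eps)}+\eps)$. This function is semialgebraic. It is within $1/l$ of the minimum over $\eps\in\{1/l,2/l,\dots,1\}$, which is continuous, and $Cl^K$-Lipschitz in $x$. So $g$ is continuous, and locally H\"older in $x$ with exponent $1/(K+1)$. It is subordinate, and the Helly property gives the subsolution inequality on $\Do\cap B_R$.
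\end{proof}

\subsection{Classical Solutions}

A $C^1$ solution imposes a condition on the system that does not depend on the cost.

\begin{proposition}\label{back}
Assume $(A_1)$--$(A_3)$, and let some Zubov function be $C^1$ on $\Do$. Then each point of $\Do$ is the endpoint of a relaxed trajectory $(-\infty,0]\to\Do$. Moreover:
\begin{itemize}
\item[$(P)$] Each point of $\partial\Do$ is the value at time $0$ of a relaxed trajectory $[-1,1]\to\partial\Do$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $g$ be the cost, and put $M(x)=1+\max_ag(x,a)$. Each point of $\Do$ has a neighborhood on which $-f(\cdot,a)\cdot DV<M$ for one fixed $a$. As in \cite{Ar83}, a partition of unity gives a locally Lipschitz field $Y$ on $\Do$, with $Y(x)$ in the convex hull of $f(x,A)$ and $-Y\cdot DV<M$. On a finite time interval, a backward orbit of $Y$ is bounded, so $V$ stays bounded along it. Since $V\to\infty$ at $\partial\Do$, the orbit remains in $\Do$ for all negative times.

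Now let the endpoint tend to $\xi\in\partial\Do$. By compactness we obtain a relaxed trajectory $[-1,0]\to\cl(\Do)$ ending at $\xi$. It avoids $\Do$, since $\Do$ is forward invariant. Lemma \ref{dom} continues it within $Z\cap\cl(\Do)=\partial\Do$.
\end{proof}

We call $\partial\Do$ {\bf repelling} if there are $T,\delta>0$ such that
\[
\dist(\phi(T),\partial\Do)\ge2\,\dist(\phi(0),\partial\Do)
\]
for each trajectory $\phi$ in $\Do$ that stays within $\delta$ of $\partial\Do$ on $[0,T]$. A $C^1$ (resp., $C^{1,1}$) {\bf domain} is one that lies locally on one side of a graph of that class.

\begin{theorem}\label{thm4}
Assume $(A_1)$--$(A_3)$ and the following:
\begin{itemize}
\item[(1)] $A=B_1\subset\R^N$ and $f(x,a)=f_0(x)+E(x)a$, with $f_0$ and $E$ of class $C^2$.
\item[(2)] $\Do$ is bounded, and $E(x)$ is invertible for all $x\in\partial\Do$.
\end{itemize}
Consider the statements:
\begin{itemize}
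\item[(a)] Some Zubov function lies in $C^1(\R^N)$ and is a robust Lyapunov function.
\item[(b)] Some Zubov function is $C^1$ on $\Do$.
\item[(c)] For some Lipschitz $\omega:\R^N\to A$, the domain of attraction of the origin for $\dot x=f(x,\omega(x))$ is exactly $\Do$.
\item[(d)] $\Do$ is a $C^1$ domain.
\item[(e)] $\Do$ is a $C^{1,1}$ domain.
\end{itemize}
Then $(a)\Rightarrow(b)\Rightarrow(c)\Leftrightarrow(d)\Leftrightarrow(e)$. If $\partial\Do$ is repelling, all five are equivalent.
\end{theorem}

\begin{proof}
Write $\Sigma=\partial\Do$. The velocity sets are convex, so relaxed trajectories are ordinary ones. The implications $(a)\Rightarrow(b)$ and $(e)\Rightarrow(d)$ are trivial.

{\em Step 1: each of (b), (c), (d) implies $(P)$.} For (b), use Proposition \ref{back}. Under (c), the closed loop flow preserves $\Do$ in both time directions, so it preserves $\Sigma$. Under (d), let $n(\xi)$ be the inner unit normal at $\xi\in\Sigma$. By Lemma \ref{dom}, no trajectory leaves $\cl(\Do)$, and some trajectory from $\xi$ stays in $\Sigma$. Therefore
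\begin{equation}\label{tang}
\min_{a\in A}f(\xi,a)\cdot n(\xi)=0,\quad\text{attained only at}\quad \omega(\xi)=-\frac{E(\xi)^\top n(\xi)}{\|E(\xi)^\top n(\xi)\|}.
\end{equation}
The field $f(\xi,\omega(\xi))$ is continuous and tangent to the compact manifold $\Sigma$. Peano's theorem gives $(P)$.

{\em Step 2: $(P)$ implies (e).} We first prove an interior sphere property of the kind studied in \cite{CF06}. There is a $\rho>0$ for which the following holds. Let $\xi:[0,1]\to\Sigma$ be a trajectory, and let ${\cal R}$ be the set reachable from $\xi(0)$ at time $1$. If $\xi(1)$ is not interior to ${\cal R}$, then ${\cal R}$ contains a closed ball of radius $\rho$ with $\xi(1)$ on its boundary.

Let $\alpha$ be the input, and let $\dot M=D_xf(\xi,\alpha)M$ with $M(1)=I$. The maximum principle for boundary trajectories (\cite{LM67}, Chapter 4) gives a unit vector $p$ such that, for a.e.\ $t$,
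\[
\alpha(t)=\eta(t)/\|\eta(t)\|,\qquad\text{where }\ \eta(t)=E(\xi(t))^\top M(t)^{-\top}p .
\]
For small $e\in\R^N$, the curve $y(t)=\xi(t)+tM(t)e$ joins $\xi(0)$ to $\xi(1)+e$. By Taylor's formula,
\[
\dot y=f(y,\alpha)+Me+O(\|e\|^2)=f(y,\alpha+u),\qquad u=E(\xi)^{-1}Me+O(\|e\|^2).
\]
Now $\alpha\cdot E(\xi)^{-1}Me=p\cdot e/\|\eta\|$. So if $p\cdot e\le0$, then
\[
\|\alpha+u\|^2\le1+c\,p\cdot e+C\|e\|^2,
\]
with $c,C>0$ independent of the trajectory. For $e\in B_\rho(-\rho p)$ we have $\|e\|^2\le-2\rho\,p\cdot e$. If $\rho$ is small, $\alpha+u$ is therefore an admissible input. This proves the property, and the same proof applies to $-f$.

Take $\xi:[-1,1]\to\Sigma$ from $(P)$. The points that can be steered to $\xi(1)$ lie in $Z$, and $\xi(0)$ is not interior to $Z$. The property for $-f$ gives a ball of radius $\rho$ in $Z$ that touches $\xi(0)$. It follows that no point of $\Sigma$ is interior to $\cl(\Do)$. The points reachable from $\xi(-1)$ lie in $\cl(\Do)$. So the property for $f$ gives a ball of radius $\rho$ that touches $\xi(0)$ and has its interior in $\Do$. A bounded domain with interior and exterior balls of one fixed radius at all boundary points is a $C^{1,1}$ domain (\cite{AKSZ07}, \S2).

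{\em Step 3: (e) implies (c).} On a collar of $\Sigma$, the signed distance $d$, taken positive in $\Do$, is $C^{1,1}$. The projection $\pi$ onto $\Sigma$ and the field $n=Dd=n\circ\pi$ are Lipschitz there. Since $x=\pi(x)+d(x)n$,
\begin{equation}\label{split}
f(x,a)\cdot n=\sigma(x,a)+d(x)\,\mu(x,a),
\end{equation}
where
\[
\sigma(x,a)=f(\pi(x),a)\cdot n,\qquad \mu(x,a)=\int_0^1n\cdot D_xf(\pi(x)+s\,d(x)n,a)\,n\,{\rm d}s .
\]
Put $\omega(x)=\omega(\pi(x))$ on a smaller collar, and extend $\omega$ to $\R^N$ with a Lipschitz cutoff. On that collar, (\ref{tang}) shows that $\sigma\ge0$, with equality only for $a=\omega(x)$.

Let $Y(x)=f(x,\omega(x))$, with flow $\varphi_t$, and let $\mu_0(x)=\mu(x,\omega(x))$. Near $\Sigma$, (\ref{split}) gives $\dot d=\mu_0d$ along this flow. Hence no orbit passes from $Z$ into $\Do$. Orbits in $\Do$ tend to $0$, so (c) holds.

{\em Step 4: if $\Sigma$ is repelling, then (e) implies (a).} For $x\in\Do$ close to $\Sigma$, the equation $\dot d=\mu_0d$ gives $\int_0^T\mu_0(\varphi_tx)\,{\rm d}t\ge\log2$. By continuity this also holds on $\Sigma$. We use the standard averaging device and set
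\[
\chi_0(x)=-\int_0^T(1-t/T)\,\mu_0(\varphi_tx)\,{\rm d}t .
\]
This function is Lipschitz near $\Sigma$. An integration by parts gives
\[
\mu_0-Y\cdot D\chi_0=\frac1T\int_0^T\mu_0\circ\varphi_t\,{\rm d}t\quad\text{a.e.}
\]
Mollifying $\chi_0$, we get a smooth $\chi$ with $\mu_0-Y\cdot D\chi>0$ on $\Sigma$. Thus $\mu-f\cdot D\chi>0$ at those points of $\Sigma\times A$ where $\sigma=0$. By compactness, there are $K>0$ and a small $\delta_0\in(0,1/K)$ such that
\[
g_0:=2\,(K\sigma+\mu-f\cdot D\chi)>0\quad\text{on }\{|d|\le\delta_0\}\times A .
\]
Extend $g_0$ continuously to $\R^N\times A$, with a positive lower bound. On $\{0<d\le\delta_0\}$, set $W=2(\chi-\log d)$. By (\ref{split}),
\begin{equation}\label{W}
-f\cdot DW-g_0=2\,(1/d-K)\,\sigma\ge0,\quad\text{with equality at }a=\omega(x).
\end{equation}

By the converse Lyapunov theorem of \cite{TP00}, there is a smooth, positive definite, proper $U:\Do\to[0,\infty)$ with $f\cdot DU<0$ off the origin. Fix $c>\max\{W(x):\delta_0/2\le d(x)\le\delta_0\}$. Let $\theta_2$ be smooth and nondecreasing, with $\theta_2=0$ on $(-\infty,c]$ and $\theta_2'=1$ on $[c+1,\infty)$. Extend $\theta_2(W)$ by zero to $\Do$. The set $Q=\Do\setminus\{W>c+1\}$ is compact. Let $\theta_1$ be smooth, nondecreasing, equal to the identity on $[0,\max_QU]$, and eventually constant. Then
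\[
V=\theta_1(U)+\theta_2(W)
\]
is $C^1$ and positive definite on $\Do$, and $f\cdot DV<0$ off the origin. Also, $V-W$ is constant on some collar $\{0<d<\delta_1\}$ whose closure omits the origin.

Choose a continuous $\kappa:\R^N\to[0,1]$, compactly supported in $\Do$, that equals $1$ on the part of $\Do$ outside this collar. Put
\[
g=\kappa\,(-f\cdot DV)+(1-\kappa)\,g_0 .
\]
This is a cost with a positive lower bound on $Z$. By (\ref{W}), $V$ solves (\ref{aux}). Extend $v=1-e^{-V}$ by $1$ on $Z$. Near $\Sigma$, $1-v$ is a constant multiple of $(d^+)^2e^{-2\chi}$, so $v\in C^1(\R^N)$. By Lemma \ref{red}, $v$ is a Zubov function.
\end{proof}

\begin{remark}
Theorem \ref{thm4} parallels Artstein's theorem \cite{Ar83}, which ties smooth control Lyapunov functions to continuous stabilizing feedbacks. Here smooth Lyapunov functions always exist. It is smooth {\em Zubov} functions that are tied to a regular feedback, namely a worst case perturbation. The cost in Step 4 is positive off the origin. So under the hypotheses of the theorem, with a repelling boundary, the degenerate costs of \cite{M05} give classical solutions only when positive costs already do.
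\end{remark}

\section{Illustrations}\label{illu}

We first verify Example \ref{ex1}. The coordinate axes are invariant, so a trajectory in $\Do$ that meets $(0,1)\times(-1,0)$ lies in this quadrant at all times. There the function $s=1/x_1-1/x_2$ exceeds $2$. On the other hand, $\dot s=s$ for every relaxed input. So no such trajectory is defined on $(-\infty,0]$. By Proposition \ref{back}, no Zubov function is $C^1$ on $\Do$.

Neither condition of Theorem \ref{thm2} can be omitted. Take $f(x)=-x(1-x^2)^2$ on $[-2,2]$, with no perturbation, so that $\Do=(-1,1)$. For $V_1=x^2/(1-x^2)$ the decay rate is $2x^2$, and we get a Zubov function. For $V=-\log(1-x^2)$ the rate is $2x^2(1-x^2)$, so (I) holds and (II) fails. For $V=V_1^2$ the rate tends to $+\infty$ at $\pm1$, so (II) holds and (I) fails.

The remaining example, and the appendix, use the following model. Let $\nu:A\to\R^N$ be continuous, with $e\cdot\nu(a)\equiv-1$ for some vector $e$. Let $c$ be a multiple of $e$ so large that $x\cdot\nu(a)\le-1$ on $B_2(c)$. Take a smooth cutoff $\kappa$ that equals $1$ on $B_1(c)$ and $0$ off $B_2(c)$, and set
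\begin{equation}\label{model}
f(x,a)=\kappa(x)\nu(a)-\frac{[1-\kappa(x)]\,x}{\sqrt{1+\|x\|^2}},\qquad V(x)=\|x\|^2+W(x-c).
\end{equation}
Then $(A_1)$--$(A_3)$ hold and $\Do=\R^N$. If $W$ is supported in $B_1$ and has a small Lipschitz constant, $V$ is a robust Lyapunov function. We work in the coordinates $y=x-c$, and we put $\zeta(y)=[(1-\|y\|^2)^+]^2$.

Where $V$ is strictly differentiable, $\Gamma(y)$ is one point and $S=A$. We say that $V$ has a {\bf kink} with normal $n$ at $\bar y\in B_1$ if $V-\lambda|n\cdot(y-\bar y)|$ is strictly differentiable at $\bar y$ for some $\lambda>0$. Let $p_0$ be its derivative, and let $p^\pm=p_0\pm\lambda n$. Near $\bar y$, the function $V$ differs from $p_0\cdot y+\lambda|n\cdot(y-\bar y)|$ by a function with an arbitrarily small Lipschitz constant. So $D^+V$ is empty on the hyperplane near $\bar y$, and the fibers of $\Gamma$ tend to $p^\pm$ as $y\to\bar y$ with $\pm n\cdot(y-\bar y)>0$. Hence
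\begin{equation}\label{kink}
\Gamma(\bar y)=\{p^+,p^-\},\qquad S(\bar y,p^\pm)=\{a:\ \pm n\cdot\nu(a)\ge0\}.
\end{equation}

\begin{example}
The number $m$ in Theorems \ref{thm1} and \ref{thm2} is sharp, even for piecewise polynomial $V$. Let $m\ge1$ and $N=m+1$. Let $A$ be $\{-e_0,\dots,-e_m\}$ or its convex hull, where the $e_i$ are the coordinate vectors, and let $\nu(a)=a$. For small $\lambda>0$, take
\[
W(y)=\lambda\,\zeta(y)\sum_{i=0}^m|y_i|\prod_{j<i}(y_j^+)^2 .
\]
There is a kink with normal $e_i$ where $\|y\|<1$, $y_0,\dots,y_{i-1}>0$, and $y_i=0$. Elsewhere $V$ is strictly differentiable. By (\ref{kink}), such a kink has $S(y,p^-)=A$ and $S(y,p^+)=F_i:=\{a\in A:a_i=0\}$.

Each member of $\cs_n(z)$ is an intersection of at most $n+1$ of the $F_i$. Any $m$ of these sets meet, so $\emptyset\notin\cs_{m-1}(z)$ for all $z$. The argument with safe lists now gives $(R_{m-1})$ on all balls. It applies to (\ref{data}), since those $\Delta_k$ are also continuous on $\Gamma\times A$ and decrease to $0$ when $a\in S(z)$.

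Let $Y_i$ be the set of kinks with normal $e_i$ at which $y_i=\dots=y_m=0$. For $i<m$, each $(y,p^+)$ with $y\in Y_i$ is a limit of such pairs over $Y_{i+1}$. By downward induction, $F_i\cap\dots\cap F_m\in\cs_{m-i}(y,p^+)$ for $y\in Y_i$. For $i=0$ this set is empty. By Corollary \ref{global}, $1-e^{-V}$ is not a Zubov function.
\end{example}

\section{Conclusion}\label{concl}

We have determined the range of Zubov's method for perturbed systems, which answers the question in \cite{GW00,M05}. Under $(H_m)$ the local part of the answer has finite order, while in general the class need not be Borel. For full rank ellipsoidal perturbations and a bounded domain with repelling boundary, we also determined when the range contains a classical solution. We have not settled that second question for boundaries that are not repelling, or for switched systems and perturbations of lower rank. Proposition \ref{back} is a necessary condition in all these cases, and it would be interesting to know what must be added to make it sufficient.

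\appendix
\section{Appendix: Proof of Theorem \ref{thm3}}

We use (\ref{model}) with $N=3$, $A=[0,1]$, and $\nu(a)=(-1,a,a^2)$. Every nonzero polynomial of degree at most two is a positive multiple of $n\cdot\nu(a)$ for a unit vector $n$, which we call its normal. Put $a_j=2^{-j}$, and
\[
P_j(a)=(a-a_j)^2-(0.4\,a_j)^2\quad(j\ge0),\qquad Q_j(a)=a-a_{j-1}\quad(j\ge1).
\]

To each finite sequence $s=(s_0,\dots,s_{j-1})$ of natural numbers, of length $|s|=j$, we attach a closed ball $B^s$ with center $y_s$ and radius $r_s$. The empty sequence gets $B_1$. The balls of the children $(s,k)$ of $s$ are pairwise disjoint and converge to $y_s$ as $k\to\infty$. They lie in the open half of $B^s$ into which the normal of $P_{|s|}$ points. We also fix numbers $\lambda_s>0$ with a small sum.

Let $T$ be a nonempty tree of such sequences. Call $s$ {\em live} if $t\le s$ coordinatewise for some $t\in T$ of the same length. The live sequences form a tree. By K\"onig's lemma, it has an infinite branch exactly when $T$ does. Call $s$ {\em terminal} if it is not live but its parent is. Let $n_s$ be the normal of $P_{|s|}$ if $s$ is live, and of $Q_{|s|}$ if $s$ is terminal. Set
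\[
W_T(y)=\sum_{s\text{ live or terminal}}\lambda_s\,|n_s\cdot(y-y_s)|\ \zeta\Bigl(\frac{y-y_s}{r_s}\Bigr).
\]
Let $V_T$ be given by (\ref{model}), and let $v_T=1-e^{-V_T}$. The status of each $s$ depends on finitely many memberships in $T$, and the series converges uniformly in $y$ and $T$. So $T\mapsto v_T$ is continuous. The trees with an infinite branch do not form a Borel set (\cite{K95}, \S27.A). By Corollary \ref{global}, it therefore suffices to show that $V_T$ admits a closed selection if and only if $T$ has an infinite branch.

The Lipschitz constants of the terms are summable. The term for $s$ is strictly differentiable off the open disc in $B^s$ through $y_s$ orthogonal to $n_s$, and these discs are pairwise disjoint. So $V_T$ has a kink with normal $n_s$ at each point of the disc of $s$, and it is strictly differentiable off the discs. We say that $(y,p)\in\Gamma$ is on the {\em positive side} of $s$ if $y$ lies in the open half of $B^s$ into which $n_s$ points, or if $y$ lies on the disc and $p=p^+$. The negative side is defined in the same way. By the discussion before (\ref{kink}), both sides are open in $\Gamma$.

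Suppose that $T$ has no infinite branch and that $\Lambda$ is a closed selection. Let $z_s=(y_s,p^+)$. We show by well-founded induction that $\Lambda(z_s)$ contains a number that is at least $1.4\,a_{|s|}$. If $s$ is terminal, (\ref{kink}) gives $\Lambda(z_s)\subseteq[2a_{|s|},1]$. Let $s$ be live, with $|s|=j$. Its children are live or terminal, and $z_{(s,k)}\to z_s$. By the induction hypothesis and closedness, $\Lambda(z_s)$ contains some $a\ge1.4\,a_{j+1}=0.7\,a_j$. Since $P_j(a)\ge0$, we get $a\ge1.4\,a_j$. For the empty sequence this contradicts $A=[0,1]$.

Suppose now that $T$ has an infinite branch $b$. Each terminal $s$ then has an index $i(s)<|s|$ with $s_{i(s)}<b_{i(s)}$. Define $\sigma:\Gamma\to A$ by
\[
\sigma=\begin{cases}
a_{|s|}&\text{on the negative side of a live }s,\\
a_{i(s)}&\text{on the positive side of a terminal }s,\\
0&\text{elsewhere.}
\end{cases}
\]
The listed sides are pairwise disjoint. We claim that the closure of the graph of $\sigma$ defines a closed selection. Since $S=A$ off the discs, we need only show that the limit values of $\sigma$ lie in $S(z)$ when $z$ is over the disc of some $s$. Let $j=|s|$.

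If $s$ is terminal, then $\sigma$ is constant on each side, and $Q_j(a_{i(s)})\ge0>Q_j(0)$. If $s$ is live and $z$ is on the negative side, then $\sigma=a_j$ near $z$, and $P_j(a_j)<0$. Finally, let $s$ be live and let $z$ be on the positive side. A small neighborhood of $z$ avoids the finitely many balls $B^{(s,k)}$ with $k<b_j$. A terminal $t$ that extends $(s,k)$ with $k\ge b_j$ has $i(t)\ne j$, and a live one has $|t|>j$. So near $z$, the function $\sigma$ takes its values in the closed set $\{0\}\cup\{a_i:i\ne j\}$, on which $P_j\ge0$. In each case (\ref{kink}) gives the claim. \qed

\begin{thebibliography}{99}\footnotesize

\bibitem{AKSZ07} H. Aikawa, T. Kilpel\"ainen, N. Shanmugalingam, and X. Zhong, Boundary Harnack principle for $p$-harmonic functions in smooth Euclidean domains, {\em Potential Anal.} 26 (2007), 281--301.

\bibitem{Ar83} Z. Artstein, Stabilization with relaxed controls, {\em Nonlinear Anal.} 7 (1983), 1163--1173.

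\bibitem{Av08} Yu. Averboukh, On a structure of the set of differential games values, arXiv preprint.

\bibitem{BC03} A. Bacciotti and F. Ceragioli, Nonsmooth optimal regulation and discontinuous stabilization, {\em Abstr. Appl. Anal.} (2003), 1159--1195.

\bibitem{BCD97} M. Bardi and I. Capuzzo-Dolcetta, {\em Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{CGW01} F. Camilli, L. Gr\"une, and F. Wirth, A generalization of Zubov's method to perturbed systems, {\em SIAM J. Control Optim.} 40 (2001), 496--515.

\bibitem{CF06} P. Cannarsa and H. Frankowska, Interior sphere property of attainable sets and time optimal control problems, {\em ESAIM Control Optim. Calc. Var.} 12 (2006), 350--370.

\bibitem{CLSW98} F. Clarke, Yu. Ledyaev, R. Stern, and P. Wolenski, {\em Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{F06} C. Fefferman, Whitney's extension problem for $C^m$, {\em Ann. of Math.} 164 (2006), 313--359.

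\bibitem{FK96} R. Freeman and P. Kokotovi\'c, Inverse optimality in robust stabilization, {\em SIAM J. Control Optim.} 34 (1996), 1365--1391.

\bibitem{G58} G. Glaeser, \'Etude de quelques alg\`ebres tayloriennes, {\em J. Analyse Math.} 6 (1958), 1--124.

\bibitem{GW00} L. Gr\"une and F. Wirth, Computing control Lyapunov functions via a Zubov type algorithm, {\em Proc. 39th IEEE Conf. Decision and Control} (2000), 2129--2134.

\bibitem{K64} R. Kalman, When is a linear control system optimal?, {\em J. Basic Eng.} 86 (1964), 51--60.

\bibitem{K95} A. Kechris, {\em Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{LM67} E. B. Lee and L. Markus, {\em Foundations of Optimal Control Theory}, Wiley, 1967.

\bibitem{M05} M. Malisoff, Further results on Lyapunov functions and domains of attraction for perturbed asymptotically stable systems, {\em Dyn. Contin. Discrete Impuls. Syst. Ser. A} 12 (2005); arXiv:math/0311267.

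\bibitem{OISO26} G. Ouerdane, S. Ibrahim, S. Streif, and P. Osinenko, Converse optimality for controller evaluation under information constraints, arXiv:2610.30954 (2026).

\bibitem{R70} R. T. Rockafellar, {\em Convex Analysis}, Princeton University Press, 1970.

\bibitem{TP00} A. Teel and L. Praly, A smooth Lyapunov function from a class-${\cal KL}$ estimate involving two positive semidefinite functions, {\em ESAIM Control Optim. Calc. Var.} 5 (2000), 313--367.

\bibitem{Z64} V. I. Zubov, {\em Methods of A. M. Lyapunov and Their Application}, Noordhoff, 1964.

\end{thebibliography}

\end{document}
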